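\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rob}{\mathrm{robust}}
\newcommand{\name}{\textsc{George}}

\title{Mind the Exponents: A Short Proof of\\ Subclass Robustness without Subclass Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that does well on average can do badly on a subclass that nobody has labeled. Sohoni, Dunnmon, Angus, Gu and R\'e showed that, when the subclasses are distinct Gaussians, reweighting the loss by a fitted mixture attains the best worst-subclass risk up to $\tilde O(1/\sqrt n)$. We give a short proof of their theorem. We write each Gaussian, together with its mixture weight, as the exponential of a quadratic polynomial. One elementary fact about such exponentials shows that an accurate density has accurate exponents, with no bounds assumed on the fitted parameters. This controls the reweighting at every point, and the theorem follows. The proof needs no derivatives of Gaussian distribution functions, no estimates of distances between Gaussians, and no separate treatment of higher dimensions. It also removes the sample splitting and the bounded loss used in the original argument.
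\end{abstract}

\section{Introduction}

The labels in a classification problem are often coarser than the distinctions that matter. A class may contain a rare subclass on which a model fails, and the average loss will hardly register the failure~\cite{oakden}. If subclass labels are available, one can minimize the largest per-subclass loss directly~\cite{sagawa}. The \name{} method of Sohoni et al.~\cite{sohoni} estimates the subclasses instead. Their main theorem says that, for Gaussian subclasses and soft assignments, this costs only $\tilde O(1/\sqrt n)$ in worst-subclass risk.

The difficulty is that the estimator is only guaranteed to approximate the \emph{density} of each class, while the reweighting depends on the individual \emph{components}. One must exclude fitted components that collapse, drift away or lose their weight. One must then show that errors in different components cannot cancel to first order. We observe that both tasks take a few lines if the weight, mean and covariance of a component are stored in a single polynomial. Our argument has three parts.

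First, in Section~\ref{sec:exponents} we show that a density error of $\ep$ forces an error of $O(\ep)$ in these polynomials. A divergent sequence of polynomials has a subsequence that diverges at almost every point, and this disposes of all the degenerate cases at once.

Second, in Section~\ref{sec:weights} we deduce that the estimated weight of a point $x$ is wrong by $O(\ep(1+|x|^2))$. This bound is deterministic and holds for all $x$, so it applies to the very points on which the mixture was fitted.

Third, in Section~\ref{sec:analysis} we obtain the theorem from the usual uniform law of large numbers, applied with the \emph{true} weights. We quote only Hoeffding's inequality and the guarantee for the density estimator that the theorem names. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Background}

\subsection{Related Work}
\label{sec:related}

We draw on three lines of work.

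\textbf{Robustness without Subclass Labels.}
The setting, the reweighted objective and the theorem are from~\cite[Theorem~1]{sohoni}. So is the use of the true weights as an unbiased intermediate step. That paper builds on group distributionally robust optimization~\cite{sagawa} and on the density estimator of Ashtiani et al.~\cite{ashtiani}.

\textbf{Identifiability.}
Teicher~\cite{teicher} proved identifiability of univariate Gaussian mixtures by ordering the components asymptotically. Yakowitz and Spragins~\cite{yakowitz} treated higher dimensions by choosing a generic direction. We use both ideas to prove Lemma~\ref{lem:indep}, a classical fact that is an elementary case of Borel's theorem on sums of exponentials~\cite{borel}. The description of Gaussian posteriors as a softmax of quadratics is also standard~\cite[Section~4.2]{bishop}.

\textbf{Inverse Bounds.}
Bounds on mixture parameters in terms of the mixture distribution go back to Chen~\cite{chen} and Nguyen~\cite{nguyen}. Apart from~\cite[Lemma~3]{sohoni}, the closest results to our Lemma~\ref{lem:exponents} are those of Ho and Nguyen~\cite[Theorem~3.1]{ho} and Wei and Nguyen~\cite[Lemma~4.2]{wei}; the latter paper also studies exponential families in canonical parameters. From this literature we take the device of dividing by the parameter error and passing to a limit. Those two bounds are local: they apply once the fitted mixing measure is known to be near the true one. Recent work~\cite{separation} gives global bounds with explicit dependence on the separation of the components, assuming bounded means and covariance eigenvalues in a compact subset of $(0,\infty)$. The guarantee of~\cite{ashtiani} supplies no such restrictions, and Lemma~\ref{lem:exponents} needs none.

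\subsection{Problem Setup}
\label{sec:setup}

Let $(x_i,y_i,z_i)$, $1\le i\le n$, be i.i.d. The features $x_i\in\R^d$ and the superclass labels $y_i$ are observed, and the subclass labels $z_i$ are hidden. There are finitely many subclasses, each of positive probability, and subclass $c$ belongs to superclass $S(c)$. The densities $p(x\mid z=c)$ are distinct Gaussians. (Appendix~\ref{app:singular} treats Gaussians without a density.)

The models $f_\theta$ are indexed by a bounded set $\Theta\subset\R^s$, and we write $\ell_\theta(x,b)=\ell(f_\theta(x),b)$ for the loss on label $b$. We use the Lipschitz hypotheses of~\cite{sohoni} only through the following consequence: for some $L$ and every $b$, the functions $g_\theta=\ell_\theta(\cdot,b)$ satisfy
\begin{equation}
\label{eq:lip}
|g_\theta(x)|\le L(1+|x|),\qquad |g_\theta(x)-g_{\theta'}(x)|\le L(1+|x|)\,|\theta-\theta'|.
\end{equation}
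This holds when $\ell$ is Lipschitz and $f$ is Lipschitz in its input and parameters. It also holds for a bounded loss that is Lipschitz in $\theta$, which is the case treated by the proof in~\cite{sohoni}.

Let $n_c$ and $N_b$ count the examples in subclass $c$ and in superclass $b$. The training and population risks of a subclass are
\[
R_c(\theta)=\frac1{n_c}\sum_{i:\,z_i=c}\ell_\theta(x_i,y_i),\qquad R_c^*(\theta)=\E[\ell_\theta(x,y)\mid z=c].
\]
To estimate them without the $z_i$, one fits a Gaussian mixture $\hat p(x\mid y=b)$ to each superclass, calls its components $\hat p(x\mid z=c)$, and sets
\[
\hat R_c(\theta)=\frac1{N_{S(c)}}\sum_{i:\,y_i=S(c)}\hat w(x_i,c)\,\ell_\theta(x_i,y_i),\qquad
\hat w(x,c)=\frac{\hat p(x\mid z=c)}{\hat p(x\mid y=S(c))}.
\]
We write $\tilde R_c$ and $w$ for the same expressions with the true densities. The maxima over $c$ of $R_c$, $R_c^*$ and $\hat R_c$ are denoted by $R_\rob$, $R^*_\rob$ and $\hat R_\rob$. The last does not depend on how the fitted components of a superclass are numbered.

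As in~\cite{sohoni}, the number of subclasses in each superclass is known, and the mixtures are fitted by the algorithm of~\cite{ashtiani}. Its guarantee is as follows. Given $k$, parameters $\ep,\beta\in(0,1)$, and $kd^2\ep^{-2}\operatorname{polylog}(kd/(\ep\beta))$ samples from a mixture $p$ of $k$ Gaussians, it returns a mixture $\hat p$ of at most $k$ Gaussians such that $\norm{\hat p-p}_1\le\ep$ with probability at least $1-\beta$.

Throughout, $a>0$ is fixed but arbitrary, and ``w.h.p.'' means with probability $1-O(n^{-a})$. We run the algorithm with $\beta=n^{-a}$ and with $\ep$ as small as the sample size permits. Implied constants may depend on $a$, $L$, $\Theta$ and the data distribution, and $\tilde O$ also hides powers of $\log n$.

\section{Modeling Subclasses by Their Exponents}

In this section we fix one superclass and number its subclasses $1,\dots,k$. We write its density as $p=\sum_c m_c\varphi_c$, with weights $m_c>0$ and distinct Gaussian densities $\varphi_c$. Both results below are deterministic.

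\subsection{One Polynomial per Component}
\label{sec:exponents}

Let $V$ be the finite-dimensional space of real polynomials on $\R^d$ of degree at most two, with norm
\[
\norm{q}=\sup_x\frac{|q(x)|}{1+|x|^2}.
\]
Then $q_c=\log(m_c\varphi_c)$ lies in $V$, and $p=\sum_c e^{q_c}$. No two of the $q_c$ differ by a constant, because distinct probability densities are not proportional.

We now let the exponents range over all of $V$. There is no need to keep the weights summing to one or the covariances positive definite.

\begin{lem}
\label{lem:exponents}
Let $p=\sum_{j=1}^k e^{q_j}$, where no two of $q_1,\dots,q_k\in V$ differ by a constant. There is a constant $K>0$ with the following property. If $\hat p$ is a sum of at most $k$ exponentials of elements of $V$, and $\ep=\norm{\hat p-p}_1<1/K$, then the sum has exactly $k$ terms, and they can be numbered $e^{\hat q_1},\dots,e^{\hat q_k}$ so that
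\[
\max_j\norm{\hat q_j-q_j}\le K\ep.
\]
\end{lem}

The proof rests on the fact that $\sum_j h_je^{q_j}$ cannot vanish unless all the polynomials $h_j$ do. With constant $h_j$, this identifies the limits of the fitted exponents. With quadratic $h_j$, it gives the linear rate, since the derivative of $e^q$ in the direction $h$ is $he^q$.

\subsection{How Accurate Are the Weights?}
\label{sec:weights}

The posterior probability of subclass $c$ is $\gamma_c=e^{q_c}/\sum_je^{q_j}$, and $w(x,c)=\gamma_c(x)/m_c$. A small change in the exponents multiplies the numerator and denominator of $\gamma_c$ by factors close to one. This gives a pointwise bound.

\begin{lem}
\label{lem:weights}
There are $\ep_0,K'>0$, depending only on $p$, with the following property. If $\hat p$ is a mixture of at most $k$ Gaussians and $\ep=\norm{\hat p-p}_1\le\ep_0$, then, with the numbering of Lemma~\ref{lem:exponents},
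\[
|\hat w(x,c)-w(x,c)|\le K'\ep\,(1+|x|^2)\qquad\text{for all $x$ and $c$.}
\]
\end{lem}

\section{Analysis of \name}
\label{sec:analysis}

We can now state the theorem of Sohoni et al. The first bound is~\cite[Theorem~1]{sohoni}. The second is the population version discussed in its proof.

\begin{thm}
\label{thm:main}
Suppose that the subclasses are distinct Gaussians, $\Theta$ is bounded, and the loss satisfies~\eqref{eq:lip}. Fit each superclass by the algorithm of~\cite{ashtiani}, and let $\hat\theta$ minimize $\hat R_\rob$ over $\Theta$. Then, w.h.p.,
\[
R_\rob(\hat\theta)-\inf_{\theta\in\Theta}R_\rob(\theta)\le\tilde O(1/\sqrt n)
\qquad\text{and}\qquad
R^*_\rob(\hat\theta)-\inf_{\theta\in\Theta}R^*_\rob(\theta)\le\tilde O(1/\sqrt n).
\]
\end{thm}

The proof is the chain $\hat R_c\approx\tilde R_c\approx R_c^*\approx R_c$, with each step uniform in $\theta$. The first step is Lemma~\ref{lem:weights}. The other two compare a sample mean with its expectation and do not involve the fitted mixture. The same data may therefore be used for fitting and for training. Any other estimator with the same guarantee would serve equally well.

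Table~\ref{tab:compare} compares this proof with the original. Both show that the fitted components converge and then linearize. One could shorten the third row of the original by using the local bounds of~\cite{ho,wei}, after checking their first-order identifiability condition for Gaussians. The other four rows would remain. Working with exponents settles the first three rows in one short argument, reduces the fourth to a ratio bound, and removes the fifth.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.24\textwidth}p{0.39\textwidth}p{0.27\textwidth}}
\toprule
\textbf{Task} & \textbf{Sohoni et al.~\cite[Appendix D.2]{sohoni}} & \textbf{This paper}\\
\midrule
Exclude degenerate fits & Compactness of sublevel sets, stated without proof & Divergent exponents tend to $-\infty$ almost everywhere\\
\addlinespace
Identify the limit & Identifiability of Gaussian mixtures, taken as known & Lemma~\ref{lem:indep}, constant $h_j$\\
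\addlinespace
Obtain a linear rate & Derivatives of distribution functions in weights, means and covariances; an invertible matrix of their values; two cases for $d$ & Lemma~\ref{lem:indep}, quadratic $h_j$\\
\addlinespace
Pass to the weights & Distance estimates for Gaussians~\cite{devroye}, an integral bound, and concentration & A pointwise ratio bound\\
\addlinespace
Decouple fit and sample & Sample splitting & Not needed\\
\bottomrule
\end{tabular}
\caption{The steps on which the two proofs differ. Both also use the guarantee of~\cite{ashtiani} and a uniform law of large numbers.}
\label{tab:compare}
\end{table}

\section{Conclusion}

We proved the robust risk bound for \name{} by treating a Gaussian mixture as a sum of exponentials of polynomials. The argument covers unbounded Lipschitz losses and allows the mixture and the classifier to share their data. As in~\cite{sohoni}, the constants depend on the true mixture and are not explicit. It would be useful to know whether an equally short argument can track their dependence on the separation of the subclasses.

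\section*{Appendix}
\appendix

\section{Derivations and Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:exponents}}

We begin with the classical independence fact. Recall that the zero set of a nonzero polynomial has Lebesgue measure zero.

\begin{lem}
\label{lem:indep}
Suppose that no two of $q_1,\dots,q_m\in V$ differ by a constant. If $h_1,\dots,h_m$ are polynomials and $\sum_jh_je^{q_j}=0$ almost everywhere, then every $h_j$ is zero.
\end{lem}

\begin{proof}
By continuity the identity holds everywhere. Discard the terms with $h_j=0$, and suppose that some remain. Choose $v\in\R^d$ such that $h_j(v)\ne0$ for all $j$ and $(q_i-q_j)(v)\ne(q_i-q_j)(0)$ for all $i\ne j$. On the ray $x=\tau v$, each of these differences is a nonconstant polynomial in $\tau$. Hence, as $\tau\to\infty$, one exponent, say $q_1$, exceeds all the others by at least a positive multiple of $\tau$. Dividing the identity by $e^{q_1}$ gives $h_1(\tau v)\to0$. A polynomial in $\tau$ that tends to zero is zero, which contradicts $h_1(v)\ne0$.
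\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exponents}]
For a sum with $k$ terms, let $\delta$ be the minimum over numberings of $\min\{1,\max_j\norm{\hat q_j-q_j}\}$. For a sum with fewer terms, let $\delta=1$. It suffices to find $K$ such that $\delta\le K\norm{\hat p-p}_1$ for all these sums.

If there is none, choose sums $p_t=\sum_je^{q_{t,j}}$ with $\norm{p_t-p}_1<2^{-t}\delta_t$ for $t=1,2,\dots$. Then $\sum_t|p_t-p|/\delta_t$ is integrable, so
\begin{equation}
\label{eq:ae}
(p_t-p)/\delta_t\to0\quad\text{almost everywhere.}
\end{equation}
Since $\delta_t\le1$, also $p_t\to p$ almost everywhere. We pass to subsequences freely, starting with one on which the number of terms is constant.

\emph{Step 1: the exponents converge.}
For each $j$, we may assume that either $q_{t,j}$ converges to some $r_j\in V$, or $\norm{q_{t,j}}\to\infty$ and $q_{t,j}/\norm{q_{t,j}}$ converges to a nonzero polynomial. In the second case, $|q_{t,j}(x)|\to\infty$ off the zero set of that polynomial. As $e^{q_{t,j}}\le p_t\to p$, we must have $q_{t,j}\to-\infty$ almost everywhere. Thus, if $J$ is the set of indices in the first case,
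\[
\sum_{j\in J}e^{r_j}=\sum_{i=1}^ke^{q_i}\quad\text{almost everywhere.}
\]
Collect the terms whose exponents differ by a constant. By Lemma~\ref{lem:indep}, the two sides agree within each such class. So each of the $k$ classes $q_i+\R$ contains some $r_j$. Since $|J|\le k$, we get $|J|=k$, and each class contains exactly one $r_j$, which must equal $q_i$. Hence $\delta_t\to0$.

\emph{Step 2: their errors cannot cancel.}
For large $t$, use a numbering that attains $\delta_t$, and write $q_{t,j}=q_j+\delta_th_{t,j}$, so that $\max_j\norm{h_{t,j}}=1$. We may assume that $h_{t,j}\to h_j$ for each $j$, with the $h_j$ not all zero. At every point,
\[
\frac{p_t-p}{\delta_t}=\sum_je^{q_j}\,\frac{e^{\delta_th_{t,j}}-1}{\delta_t}\longrightarrow\sum_jh_je^{q_j}.
\]
By~\eqref{eq:ae} the limit vanishes almost everywhere, which contradicts Lemma~\ref{lem:indep}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

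\begin{proof}
Take $\ep_0<1/K$, and let $\hat m_c$ and $\hat\gamma_c=e^{\hat q_c}/\hat p$ be the fitted proportions and posteriors. By Lemma~\ref{lem:exponents}, $|\hat q_j(x)-q_j(x)|\le\eta:=K\ep(1+|x|^2)$ for every $j$. So $\hat\gamma_c(x)$ and $\gamma_c(x)$ are within a factor $e^{2\eta}$ of each other. Both are at most one, and therefore
\[
|\hat\gamma_c(x)-\gamma_c(x)|\le1-e^{-2\eta}\le2K\ep(1+|x|^2).
\]
Since $m_c=\int\gamma_c\,p$ and $\hat m_c=\int\hat\gamma_c\,\hat p$, and $p$ has a finite second moment,
\[
|\hat m_c-m_c|\le\norm{\hat p-p}_1+\int|\hat\gamma_c-\gamma_c|\,p=O(\ep).
\]
For small enough $\ep_0$ this gives $\hat m_c\ge m_c/2$. Then
\[
|\hat w(x,c)-w(x,c)|\le\frac{|\hat\gamma_c(x)-\gamma_c(x)|}{\hat m_c}+\Bigl|\frac1{\hat m_c}-\frac1{m_c}\Bigr|\le K'\ep\,(1+|x|^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use Hoeffding's inequality in its sub-Gaussian form~\cite[Theorem~2.6.2 and Lemma~2.6.8]{vershynin}. If $\xi_1,\dots,\xi_N$ are i.i.d.\ and $\E e^{\xi_1^2/\sigma^2}\le2$, then their average differs from $\E\xi_1$ by more than $u$ with probability at most $2e^{-\kappa Nu^2/\sigma^2}$, where $\kappa>0$ is an absolute constant. The following consequence is standard.

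\begin{lem}
\label{lem:uniform}
Let $X_1,\dots,X_N$ be i.i.d.\ from a fixed finite Gaussian mixture, and let $(g_\theta)_{\theta\in\Theta}$ satisfy~\eqref{eq:lip}. With probability $1-O(N^{-a})$,
\[
\max_i|X_i|=O(\sqrt{\log N})\qquad\text{and}\qquad
\sup_{\theta\in\Theta}\Bigl|\frac1N\sum_ig_\theta(X_i)-\E g_\theta(X_1)\Bigr|=O\Bigl(\sqrt{\frac{\log N}{N}}\Bigr).
\]
\end{lem}

\begin{proof}
Choose $\sigma$ with $\E e^{(1+|X_1|)^2/\sigma^2}\le2$. Markov's inequality and a union bound give the first claim. Hoeffding's inequality, with $L\sigma$ in place of $\sigma$, and a union bound give the second on a $1/N$-net of $\Theta$ with $O(N^s)$ points. By~\eqref{eq:lip} and the first claim, moving $\theta$ to the net changes both the average and the expectation by $O(\sqrt{\log N}/N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Hoeffding's inequality, each count $n_c$ or $N_b$ is at least half its expectation w.h.p., and hence of order $n$. Fix a subclass $c$, and let $b=S(c)$.

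Given the subclass labels, the points with $z_i=c$ are i.i.d.\ from $p(x\mid z=c)$. Lemma~\ref{lem:uniform} gives, w.h.p.,
\begin{equation}
\label{eq:one}
\sup_\theta|R_c(\theta)-R_c^*(\theta)|=\tilde O(1/\sqrt n).
\end{equation}

Given only the superclass labels, the points with $y_i=b$ are i.i.d.\ from $p(x\mid y=b)$. Under this density, $w(x,c)\ell_\theta(x,b)$ has mean $R_c^*(\theta)$, by the definition of $w$. It satisfies~\eqref{eq:lip} with constant $L/m_c$, because $0\le w(x,c)\le1/m_c$. Lemma~\ref{lem:uniform} gives, w.h.p.,
\begin{equation}
\label{eq:two}
\sup_\theta|\tilde R_c(\theta)-R_c^*(\theta)|=\tilde O(1/\sqrt n),
\end{equation}
and also $|x_i|=O(\sqrt{\log n})$ for all these points.

By the guarantee of~\cite{ashtiani}, the fitted density of superclass $b$ has $L^1$ error $\ep=\tilde O(1/\sqrt n)$ w.h.p. For large $n$ we may thus number its components as in Lemma~\ref{lem:weights}. That lemma and~\eqref{eq:lip} give
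\begin{equation}
\label{eq:three}
\sup_\theta|\hat R_c(\theta)-\tilde R_c(\theta)|\le K'L\,\ep\max_{i:\,y_i=b}(1+|x_i|^2)(1+|x_i|)=\tilde O(1/\sqrt n).
\end{equation}

By a union bound, \eqref{eq:one}--\eqref{eq:three} hold together for all $c$ w.h.p. Taking maxima over $c$ shows that $\hat R_\rob$ is uniformly within some $\Delta=\tilde O(1/\sqrt n)$ of both $R_\rob$ and $R_\rob^*$. If $F$ is either of these two functions, then for every $\theta\in\Theta$,
\[
F(\hat\theta)\le\hat R_\rob(\hat\theta)+\Delta\le\hat R_\rob(\theta)+\Delta\le F(\theta)+2\Delta.\qedhere
\]
\end{proof}

\subsection{Extension: Singular Covariances}
\label{app:singular}

The weights in Theorem~\ref{thm:main} are defined through densities, so the proof above is complete as it stands. However, Sohoni et al.\ remark that their component bound does not require positive definite covariances. Our argument extends in the same way, for any estimator whose guarantee holds in the total variation norm. Only Lemma~\ref{lem:weights} needs attention.

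For an affine subspace $A$, let $p_A$ and $\hat p_A$ be the sums of the weighted true and fitted components with support exactly $A$. Regard them as densities for Lebesgue measure on $A$, or for the unit mass if $A$ is a point. Gaussians with different supports are mutually singular, so the error is $\ep=\sum_A\norm{\hat p_A-p_A}_{L^1(A)}$.

Suppose that $k_A\ge1$ true components have support $A$. Lemma~\ref{lem:exponents} assumes no normalization, so for small $\ep$ it rules out having fewer than $k_A$ fitted components with support $A$. Since $\sum_Ak_A=k$, there are exactly $k_A$ for each such $A$ and no others. The lemma therefore bounds the error in every exponent.

The weights are now Radon--Nikodym derivatives, for which we use the following versions. Almost every $x$, under either mixture, lies in a unique true support $A$ of least dimension. The posterior $\gamma_c(x)$ is $e^{q_c(x)}/p_A(x)$ if component $c$ has support $A$, and zero otherwise. The same formula with hats gives $\hat\gamma_c(x)$. With $w=\gamma_c/m_c$ and $\hat w=\hat\gamma_c/\hat m_c$, the proofs of Lemma~\ref{lem:weights} and Theorem~\ref{thm:main} apply unchanged at all such points, which almost surely include the sample.

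\end{document}
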